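\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\Large\bf Pathwise control of SPDEs with a spatial-temporal interaction operator: a necessary and sufficient condition for controls in the noise}
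\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We consider stochastic heat equations driven by a finite-dimensional Brownian motion. The coefficients are bounded and smooth. They depend on the state, on its space-time average against a square integrable convolution kernel, and on a bounded finite-dimensional control which also enters the noise. It\^{o}'s theory solves such an equation for one control at a time, whereas pathwise optimization needs all the solutions on a single event of probability one. When the control acts nondegenerately on the noise, we prove that the solution has a continuous version on an $L^2$-compact class $K$ of controls if and only if the Wiener integral has one, that is, if and only if $K$ is a GC set in the sense of Dudley. Sufficiency holds without nondegeneracy, and finite Gaussian width of $K$ already gives all moments for the supremum of the solutions over $K$. No time regularity of the controls is assumed, and finite-dimensional SDEs are included. As applications, we obtain a martingale duality formula for the weak formulation of the control problem on a compact GC set, and show that bounded controls averaged with an integrable kernel satisfy the criterion exactly when the kernel is square integrable, provided the horizon exceeds the memory.
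\end{minipage}
\end{center}

\section{Introduction}
Controlled stochastic partial differential equations (SPDEs) are a standard description of harvested populations in a random environment. This paper studies such equations when the control changes the intensity of the noise, and asks when they can be solved for all controls along one realization of the noise. Two lines of earlier work lead to this question.

{\O}ksendal \cite{Oks} proved a sufficient maximum principle for controlled SPDEs and applied it to harvesting. Time delays were added by {\O}ksendal, Sulem and Zhang \cite{OSZ}, and space averages by Agram et al.\ \cite{AHMO}. Gou, Huang, Wang and Zhang \cite{GHWZ} combined the two effects in a spatial-temporal interaction operator with a square integrable kernel. In their model the diffusion coefficient may depend on an average of the past control. Such averages can be very irregular in time, and yet they form a small set in a Gaussian sense (Example \ref{ex:ma}). This observation is our starting point.

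The second line is pathwise control, in which one optimizes separately for each path of the noise. It describes a controller with foresight, and through the duality of Davis and Burstein \cite{DB} and Rogers \cite{Rog} it also gives the value of the usual adapted problem; see \cite{BDFF} for recent results. Diehl, Friz and Gassiat \cite{DFG} treated pathwise control by rough paths and pointed out that it degenerates when the noise coefficient is controlled: already $\sup_{|u|\le1}\int_0^Tu\,dB=\infty$. Much of the subsequent work leaves the coefficient of the frozen noise uncontrolled \cite{FLZ,HZ}; a recent account is in \cite{FHTZ}. The closest result to ours is due to Allan and Cohen \cite{AC}. They remove the degeneracy for finite-dimensional equations by using controls of finite $p/2$-variation, $2\le p<3$, together with a cost that penalizes this variation. A related obstruction, for initial histories in place of controls, is known for delay equations \cite{MS,GRS}.

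These results give sufficient conditions, and leave open which classes of controls are actually allowed. We study this for the system
\begin{equation}\label{SPDE}
\begin{cases}
dX(t,x)=\big(\tfrac12\Delta X+b(x,X,\overline X,u(t))-c(t,x)\big)dt+\sigma(x,X,\overline X,u(t))\,dB_t&\text{in }(0,T]\times D,\\
X(t,x)=0&\text{on }(0,T]\times\partial D,\\
X(0,x)=\eta^0(x),\quad X(t,x)=\eta^1(t,x)&\text{for }t\in[-\delta,0),\ x\in D.
\end{cases}
\end{equation}
Here $X$ takes values in $\R^n$ and vanishes outside $D$, $B$ is an $m$-dimensional Brownian motion, $c$ is a distributed harvesting rate, and $u$ is the control that acts on the noise. The average is the translation invariant form of the operator of \cite{GHWZ},
\[
\overline X(t,x)=SX(t,x)=\int_{R_\theta}\int_0^\delta Q(\varsigma,y)X(t-\varsigma,x+y)\,d\varsigma\,dy,\qquad R_\theta=\{y\in\R^d:|y|<\theta\}.
\]

\begin{prob}\label{problem}
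For deterministic $(u,c)$ the It\^{o} solution $X^{u,c}$ of \eqref{SPDE} is defined outside a null set that depends on $(u,c)$. Characterize the compact sets $K\subset L^2(0,T)$ of controls $u$ on which $X^{u,c}$ has a version that is almost surely continuous in $(u,c)$.
\end{prob}

For $dX=u\,dB$ this is the continuity problem for Gaussian processes. The sets that answer it are Dudley's GC sets \cite{Dud}, which Talagrand \cite{Tal} characterized in terms of the $L^2$ metric. We show that the nonlinear equation \eqref{SPDE} has the same answer. Suppose that $b$ and $\sigma$ are smooth and bounded with all their derivatives, that $Q\in L^2$, and that $u$ and $c$ take values in compact convex subsets of Euclidean spaces. Then the following hold.
\begin{itemize}
\item If $K$ has finite Gaussian width, then the supremum of $|X^{u,c}(t,x)|$ over $u\in K$ and all $c,t,x$ has moments of every order. If $K$ is a compact GC set, then a continuous version exists (Theorem \ref{thm:suff}).
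\item Take any one equation \eqref{SPDE} in which the control acts nondegenerately on the noise at some point of $D$ (Assumption \ref{ass:nd}). If it has a continuous version on a compact set $K$, then $K$ is a GC set (Theorem \ref{thm:nec}).
\end{itemize}
Thus the criterion is metric, and does not involve time regularity. To our knowledge both statements are new even for finite-dimensional equations without delay. We do not treat jumps, unbounded coefficients or infinite-dimensional controls in the noise, all of which appear in the adapted theory of \cite{GHWZ}.

Chaining does not apply directly to $u\mapsto X^{u,c}$, because its increments are in general not subgaussian. We show instead that bounds for single and double Wiener integrals survive multiplication by a bounded class of finite Gaussian width (Proposition \ref{prop:mult}). This gives variation estimates for a second order expansion of the solution, uniformly in the control. Several tools are borrowed. The expansion around the semigroup follows Gubinelli and Tindel \cite{GT}, the induction in Proposition \ref{prop:davie} is Davie's \cite{Dav}, and the decoupling step is classical \cite{Kwa}. Gaussian inequalities were used to construct L\'evy areas in Banach spaces by Ledoux, Lyons and Qian \cite{LLQ}. For scalar heat equations on the torus without control or memory, global pathwise bounds were obtained by a different method, and for rougher noise, by Chandra, Feltes and Weber \cite{CFW}.

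Section 2 contains the assumptions and the Gaussian tools. Section 3 establishes the local expansion. The sufficient and the necessary condition are proved in Section 4, and Section 5 gives the applications.

\section{Preliminaries}
The following assumption is in force throughout.

\begin{assumption}\label{ass}${}$
\begin{enumerate}[(i)]
\item $D\subset\R^d$ is a bounded open set with $C^1$ boundary, and $Q\in L^2([0,\delta]\times R_\theta)$ is real valued.
\item The maps $b$ and $\sigma$ are defined for $(x,z,v)\in\R^d\times\R^{2n}\times\R^{n_0}$ and take values in $\R^n$ and $\R^{n\times m}$. They are bounded and have bounded derivatives of all orders.
\item The sets $\cU\subset\R^{n_0}$ and $\cU'\subset\R^n$ are nonempty, compact and convex. The initial datum $\eta=(\eta^0,\eta^1)$ is a deterministic element of the space $E$ below.
\end{enumerate}
\end{assumption}

We allow $d=0$. In that case $D$ and $R_\theta$ are single points of mass one, $\Delta=0$, and there is no boundary condition. Equation \eqref{SPDE} is then a stochastic delay equation, and an ordinary SDE if $Q=0$.

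\begin{defn}${}$
\begin{itemize}
\item A \emph{control} is an element $u$ of $L^2(0,T;\R^{n_0})$ with values in $\cU$. The norm of this space is $\|\cdot\|_2$.
\item $\cC$ is the set of measurable $c:[0,T]\times D\to\cU'$. With the weak$^*$ topology of $L^\infty$ it is compact and metrizable.
\item $C_0$ is the space of continuous maps $\overline D\to\R^n$ that vanish on $\partial D$. The state space is $E=C_0\times L^2([-\delta,0]\times D;\R^n)$, with $\|\xi\|^2=\|\xi^0\|_\infty^2+\|\xi^1\|_{L^2}^2$.
\item The state of a trajectory $X$ at time $t$ is $[X]_t=(X(t),X(t+\cdot))\in E$. The bounded operator $O:E\to C(\overline D;\R^{2n})$ is defined by $O[X]_t=(X(t),SX(t))$.
\end{itemize}
\end{defn}

Let $P_t$ be the Dirichlet semigroup of $\frac12\Delta$. We use the following standard properties \cite{AB,Davies}. It is a strongly continuous contraction semigroup on $C_0$. For $t>0$ it maps $L^\infty(D)$ compactly into $C_0$, and maps $L^q(D)$ into $C_0$ with norm at most $Ct^{-d/(2q)}$. The operators $P_t$ and $t\partial_tP_t$ have integral kernels whose total variation is bounded uniformly in $t$ and $x$. In particular,
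\begin{equation}\label{heat}
\|P_{t+r}-P_t\|_{L^\infty\to L^\infty}\le C\min(1,r/t).
\end{equation}
The \emph{free trajectory} of $\xi\in E$ equals $\xi^1$ before time $0$ and $P_t\xi^0$ afterwards. Its state at time $t$ is denoted by $\cT_t\xi$. This is a strongly continuous semigroup on $E$ with $\|\cT_t\|^2\le1+t|D|$.

For progressively measurable $(u,c)$, equation \eqref{SPDE} has a unique mild solution $X^{u,c}$, by Picard iteration in $L^2(\Omega\times D)$. The factorization method \cite{DZ} shows that the stochastic convolution of a field with uniformly bounded moments of all orders has continuous paths in $C_0$. Hence so does $X^{u,c}$. Gronwall's lemma gives
\begin{equation}\label{stab}
(u_i,c_i)\to(u,c)\text{ a.s.\ in }L^2\times\cC\quad\Longrightarrow\quad\E\|X^{u_i,c_i}(t)-X^{u,c}(t)\|_{L^2(D)}^2\to0\quad(t\le T),
\end{equation}
because $\int_0^tP_{t-r}(c_i-c)(r)\,dr$ tends to zero pointwise and boundedly.

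\begin{defn}
Let $K$ be a compact set of controls. A \emph{pathwise solution on $K$} is a random continuous map $\mathcal X:K\times\cC\to C([0,T];C_0)$ such that $\mathcal X(u,c)=X^{u,c}$ a.s.\ for each $(u,c)\in K\times\cC$. By separability it is unique up to one null set.
\end{defn}

The supremum of a family of random variables always means the essential supremum. Its moments are thus determined by finite subfamilies, and we pass to such subfamilies without comment. Constants $C$ may depend on the data in Assumption \ref{ass} and on $T$, and $C_q$ also on an exponent $q\in[1,\infty)$. We fix $\beta=9/20$.

\begin{defn}
Let $W$ be a real Brownian motion. For a class $\cH\subset L^2(0,T)$ and $a>0$, put
\[
w(\cH)=\E\sup_{f\in\cH}\Big|\int_0^Tf\,dW\Big|,\qquad
w_a(\cH)=w\big(\{\one_Jf:\ f\in\cH,\ J\text{ an interval},\ |J|\le a\}\big).
\]
We call $w(\cH)$ the \emph{Gaussian width}. For vector valued functions these quantities refer to the class of all coordinates. The class is a \emph{GB set} if $w(\cH)<\infty$. A compact class is a \emph{GC set} if $f\mapsto\int f\,dW$ has a version that is continuous on it.
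\end{defn}

\begin{lem}\label{lem:gauss}
Write $|\cH|_\infty=\sup_{f\in\cH}\|f\|_\infty$. The following hold, with constants depending only on $T$, $q$ and the dimensions.
\begin{enumerate}[(i)]
\item The width does not change when $\cH$ is replaced by its closed absolutely convex hull. If $\sup_\cH|\int f\,dW|$ is a.s.\ finite, then $w(\cH)<\infty$, and this supremum has $L^q$ norm at most $C_qw(\cH)$ and variance at most $\sup_\cH\|f\|_2^2$. Moreover $w_a(\cH)\le Cw(\cH)$.
\item If $\|f_i\|_2\le\|g_i\|_2$ and $\|f_i-f_{i'}\|_2\le\|g_i-g_{i'}\|_2$ for all $i,i'$, then $w(\{f_i\})\le Cw(\{g_i\})$. In particular $w(g\cH)\le C\|g\|_\infty w(\cH)$ for a fixed function $g$.
\item $w(\cH\cH')\le C\big(|\cH'|_\infty w(\cH)+|\cH|_\infty w(\cH')\big)$, and the same holds for $w_a$.
\item If $\psi$ is $1$-Lipschitz and $|\psi|\le1$, then $w_a(\psi\circ\cH)\le C(w_a(\cH)+a^\beta)$. For a single function, $w_a(\{f\})\le C\|f\|_\infty a^\beta$.
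\end{enumerate}
\end{lem}

\begin{proof}
In (i), the first claim follows from linearity and $L^2$ continuity of the integral. The second collects the classical integrability and concentration properties of Gaussian suprema \cite{LT}. The last follows from the second and Doob's inequality.

For (ii), add an index with $f=g=0$. Compare each coordinate of $\int f_i\,dW$ with $\sum_l\int g_i^l\,dW^l$, where the $W^l$ are independent. The Sudakov--Fernique inequality \cite{LT} states that, of two centered Gaussian families, the one with smaller $L^2$ increments has the smaller expected maximum. This gives (ii). For (iii), apply (ii) to $ff'$ and the $\R^2$ valued function $\sqrt2\,(|\cH'|_\infty f,|\cH|_\infty f')$. For (iv), write $\one_J\psi(f)=\one_J\psi(0)+(\psi(\one_Jf)-\psi(0))$, and use (ii) and the $\beta$-H\"older continuity of $W$.
\end{proof}

The next lemma is also classical. We include the proof because we need each form of the condition.

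\begin{lem}\label{lem:GC}
Let $K$ be a compact set of controls, and let $u\mapsto f_u$ be continuous from $K$ to $L^2$. The following are equivalent.
\begin{enumerate}[(a)]
\item $u\mapsto\int f_u\,dW$ has a continuous version.
\item $\varpi(\rho):=w(\{f_u-f_{u'}:\|u-u'\|_2\le\rho\})\to0$ as $\rho\to0$.
\item For each $u_0\in K$, $w(\{f_u-f_{u_0}:\|u-u_0\|_2\le\rho\})\to0$ as $\rho\to0$.
\item For each $\eps>0$, $K$ is a finite union of sets $K_i$ with $w(\{f_u-f_{u'}:u,u'\in K_i\})\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Lemma \ref{lem:gauss}(i) and dominated convergence show that (a) implies (b). Under (b) the process is a.s.\ uniformly continuous on a countable dense set, which gives (a). Clearly (b) implies (c), and (c) implies (d) by compactness. Assume (d), with $N$ sets, and let $\kappa(\rho)$ be the modulus of continuity of $u\mapsto f_u$. Fix $i,j$ and consider the differences in (b) with $u\in K_i$ and $u'\in K_j$. Subtracting one of them shows that their width is at most $2\eps+C\kappa(\rho)$. The corresponding supremum has standard deviation at most $\kappa(\rho)$. Hence $\varpi(\rho)\le2\eps+(C+N^2)\kappa(\rho)$, and (b) follows.
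\end{proof}

Let $K$ be a compact GC set of controls. By (c) and Lemma \ref{lem:gauss}(ii), the four conditions hold for $f_u=\psi\circ u$ whenever $\psi$ is Lipschitz. Approximating $K$ by a finite net, and using (b) with Lemma \ref{lem:gauss}(i) and (iv), we also get
\begin{equation}\label{wa}
w_a(K)\to0\quad\text{as }a\to0.
\end{equation}

We now turn to double integrals. Let $W'$ be an independent copy of $W$. For a class $\cK$ of bounded Borel kernels $k(r,r')$ supported in $\{0\le r'<r\le T\}$, put
\[
w^{(2)}_q(\cK)=\Big\|\sup_{k\in\cK}\Big|\iint k(r,r')\,dW'_{r'}\,dW_r\Big|\Big\|_{L^q(\Omega)}.
\]
This quantity is also unchanged by closed absolutely convex hulls. With $\widetilde W=(W+W')/\sqrt2$ we have $\iint k\,d\widetilde W\,d\widetilde W=2\,\E[\iint k\,dW'\,dW\,|\,\widetilde W]$. So by Jensen's inequality, $2w_q^{(2)}(\cK)$ bounds the corresponding norm for the iterated It\^{o} integrals against any two coordinates of $B$, equal or not. The functions $k(r,\cdot)$ are the \emph{rows} of $k$, and the functions $k(\cdot,r')$ are its \emph{columns}.

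\begin{prop}\label{prop:mult}
Let $(f_i,k_i,g_i)$ be a family in which the $k_i$ are kernels as above and $|f_i|,|g_i|\le1$. Then
\begin{equation}\label{mult}
\begin{split}
w_q^{(2)}\big(\{f_i(r)k_i(r,r')g_i(r')\}\big)\le C_q\Big[&w(\{f_i\})\,w(\{k_i(r,\cdot)g_i\}_{i,r})\\
&+w(\{g_i\})\,w(\{k_i(\cdot,r')\}_{i,r'})+w_q^{(2)}(\{k_i\})\Big].
\end{split}
\end{equation}
If $f_i$ does not depend on $i$, the first term can be omitted. If $k_i$ does not depend on $i$, the third can be omitted. If neither $k_i$ nor $g_i$ depends on $i$, only the first is needed.
\end{prop}

\begin{proof}
Put $U_i(r)=\int k_i(r,r')g_i(r')\,dW'_{r'}$. Conditionally on $W'$, the double integral is the Wiener integral of $f_iU_i$. By Lemma \ref{lem:gauss}(i) and (iii), the conditional $L^q$ norm of its supremum is at most
\[
C_q\big(w(\{f_i\})\max_i\|U_i\|_\infty+w(\{U_i\})\big).
\]
The norm $\|U_i\|_\infty$ is the supremum of $|\int\phi U_i\,dr|$ over a countable subset of the unit ball of $L^1$. Hence Lemma \ref{lem:gauss}(i) bounds the $L^q$ norm of $\max_i\|U_i\|_\infty$ by $C_qw(\{k_i(r,\cdot)g_i\})$. By Jensen's inequality, the $L^q$ norm of $w(\{U_i\})$ is at most $w_q^{(2)}(\{k_ig_i\})$.

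To estimate the latter, condition on $W$ instead. The double integral of $k_ig_i$ is the Wiener integral of $g_iU_i'$ against $W'$, where $U_i'(r')=\int k_i(r,r')\,dW_r$. The same argument produces the last two terms of \eqref{mult}. In the three special cases, $f_i$, $U_i'$ or $U_i$ respectively is a single function. At that point we use Lemma \ref{lem:gauss}(ii) in place of (iii).
\end{proof}

\section{Local expansions}
Let $\DD$ be the set of dyadic rational multiples of $T$ in $[0,T]$. In this section we fix $h\le1$ of the form $T2^{-N}$, so small that $\|\cT_r\|\le1.1$ for $r\le h$ and $\Lambda:=h^{-1/100}\ge6$. \emph{No constant below depends on $h$ or on the controls.} A \emph{step} is an interval of length at most $h$ with endpoints in $\DD$. We use the norm and the convex open set
\[
\|\xi\|_h=h\|\xi\|+\sup_{0\le r\le h}\|\cT_r\xi-\xi\|,\qquad\cO=\{\xi\in E:\|\xi\|_h<4\Lambda\}.
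\]
Note that $\|\xi\|_h\le4\|\xi\|$, and that $\|\cT_r\xi\|_h\le1.1\|\xi\|_h$ for $r\le h$. A state in $\cO$ may have size $\Lambda/h$, provided that it varies slowly. This is what will give global bounds. Distances and derivatives always refer to the norm $\|\cdot\|$.

Fix $(u,c)$, a step $[s,t]$ and $\xi\in E$, and put $z(r)=O\cT_{r-s}\xi$. Suppressing $x$, define for $t'\in[s,t]$
\begin{align*}
Y(t')&=\int_s^{t'}P_{t'-r}\,\sigma(z(r),u(r))\,dB_r,\\
Z(t')&=\int_s^{t'}P_{t'-r}\big[\partial_z\sigma(z(r),u(r))(Y(r),SY(r))\big]\,dB_r,\\
V(t')&=\int_s^{t'}P_{t'-r}\big[b(z(r),u(r))-c(r)\big]\,dr.
\end{align*}
All three vanish before time $s$. The local expansion of the solution is
\[
\Phi_{s,t}(\xi)=\cT_{t-s}\xi+F_{s,t}(\xi)+G_{s,t}(\xi),\qquad F_{s,t}(\xi)=[Y]_t,\qquad G_{s,t}(\xi)=[Z+V]_t.
\]
To separate the control from the state, we cut $\sigma$ off in $v$ outside a neighborhood of $\cU$ and expand it in a Fourier series in $v$. This gives
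\begin{equation}\label{fourier}
\sigma(x,z,v)=\sum_j\gamma_j\,e_j(v)\,\sigma_j(x,z)\quad(v\in\cU),\qquad\gamma_j\ge0,\quad\sum_j\gamma_j<\infty.
\end{equation}
Here each $e_j$ is real, $1$-Lipschitz and bounded by $1$, and $\sigma_j$ and its derivatives up to order four are bounded by $1$. We first estimate the factors that do not contain the control.

\begin{lem}\label{lem:prof}
For each $j$ there is a class $\cF_j$, stable under multiplication by indicators of intervals, such that
\begin{equation}\label{reg}
|\cF_j|_\infty\le C,\qquad w_a(\cF_j)\le Ch^{-1/40}a^\beta\quad(a>0),
\end{equation}
and with the following property. Let $[s,t]$ be a step, $x\in D$ and $\xi\in\cO$. Multiply an entry of $\one_{[s,t]}(r)\,\partial_z^l\sigma_j(x,z(r,x))$, $l\le3$, by at most three entries of functions $(O\cT_{r-s}\zeta)(x)$ with $\|\zeta\|\le1$. Then the product, as a function of $r$, belongs to $\cF_j$.
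\end{lem}

\begin{proof}
Let $\mathcal V$ consist of the functions $\phi$ with $|\phi|\le1$ which, for some $s$, vanish on $[0,s]$ and are locally Lipschitz on $(s,T]$ with $(r-s)|\phi'(r)|\le1$. For $s\le r_1<r_2$,
\[
\int_{r_1}^{r_2}\phi\,dW=\phi(r_2)(W_{r_2}-W_{r_1})-\int_{r_1}^{r_2}\phi'(r)(W_r-W_{r_1})\,dr.
\]
The $\beta$-H\"older continuity of $W$ gives $w_a(\mathcal V)\le Ca^\beta$. Next, put $Q_r(r',y)=Q(r-r',y)$, an element of $L^2(\R\times R_\theta)$ of constant norm. Let $\mathcal E$ consist of the functions $r\mapsto\langle Q_r,\phi\rangle$ with $\|\phi\|_{L^2}\le1$. The supremum of $|\int_Jf\,dW|$ over $\mathcal E$ is $\|\int_JQ_r\,dW_r\|_{L^2}$. Kolmogorov's criterion for this Hilbert space valued martingale gives $w_a(\mathcal E)\le Ca^\beta$.

Let $\cG$ be the closed absolutely convex hull of $\mathcal V\cup\mathcal E$. It is bounded, contains the constant $1$, and satisfies $w_a(\cG)\le Ca^\beta$. On $[s,T]$, each entry of $r\mapsto(O\cT_{r-s}\zeta)(x)$ agrees with an element of $C\|\zeta\|\cG$: the first $n$ entries come from $\mathcal V$ and the others from $\mathcal E$.

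For $\xi\in\cO$ put $\xi'=h^{-1}\int_0^h\cT_r\xi\,dr$. Then $\|\xi'\|\le C\Lambda/h$ and $\|\xi-\xi'\|\le4\Lambda$. Also $\frac d{dr}\cT_r\xi'=h^{-1}\cT_r(\cT_h\xi-\xi)$ has norm at most $C\Lambda/h$. Write
\[
z(r)=O\xi'+O(\cT_{r-s}\xi'-\xi')+O\cT_{r-s}(\xi-\xi').
\]
On $[s,t]$, the entries of the second term agree with elements of $C\Lambda\mathcal V$. Therefore $(x,z(r,x))=(0,z_0)+g(r)$ on $[s,t]$, where $z_0\in\mathbb Z^{2n}$, $|z_0|\le C\Lambda/h$, and the entries of $g$ lie in $C\Lambda\cG$.

Let $\cF_j$ consist of all functions $\one_J\,\psi((0,z_0)+g)\,g_1g_2g_3$, where $J$ is an interval, $\psi$ is an entry of $\partial_z^l\sigma_j$ with $l\le3$, $z_0$ and $g$ are as above, and $g_i\in C\cG$. For fixed $z_0$, Lemma \ref{lem:gauss}(iii) and (iv) bound $w_a$ by $C\Lambda a^\beta$. Summing $q$th moments over $z_0$ gives $w_a(\cF_j)\le C_q(\Lambda/h)^{2n/q}\Lambda a^\beta$. A large $q$ yields \eqref{reg}.
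\end{proof}

Fix $j,j'$, $\varsigma\ge0$ and $y\in\R^d$, and let $\cF=\cF_j\cup\cF_{j'}$. A \emph{profile} is a Borel function $f(r,x)$, bounded by the constant in \eqref{reg}, with $f(\cdot,x)\in\cF$ for every $x$. For an interval $I=[s,t]$, let $\cK_1(I)$ and $\cK_2(I)$ consist respectively of the functions
\begin{align*}
k(r)&=\one_I(r)\,[P_{t-r}f(r)](x),\\
k(r,r')&=\one_{\{s<r'<r-\varsigma,\ r<t\}}\,\Big[P_{t-r}\Big(f(r)\,[P_{r-\varsigma-r'}\,g(r')](\cdot+y)\Big)\Big](x),
\end{align*}
where $x\in D$ and $f,g$ are profiles. All of them are bounded by $C$. Let $\cK_i^\ell$ be the union of the $\cK_i(I)$ over $|I|\le\ell$.

\begin{lem}\label{lem:ker}
Let $\ell\le h$. The class $\cK_1^\ell$, the class of rows of $\cK_2^\ell$ and the class of columns of $\cK_2^\ell$ have width at most $C\ell^{17/40}$. Moreover $w_q^{(2)}(\cK_2^\ell)\le C_q\ell^{17/20}$. The constants do not depend on $j,j',\varsigma,y$.
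\end{lem}

\begin{proof}
Put $\lambda=h^{-1/40}$, so that $\lambda\ell^\beta\le\ell^{17/40}$. Let $\mu$ be the measure $da/a$ on $(0,\ell)$ plus a unit mass at $\ell$. Put $L_a=-a\partial_aP_a$ for $a<\ell$, and $L_\ell=P_\ell$. Then
\begin{equation}\label{atoms}
P_\tau=\int\one_{\{\tau\le a\}}L_a\,\mu(da)\quad(0<\tau\le\ell),\qquad\int a^\beta\mu(da)\le C\ell^\beta.
\end{equation}
The kernels of the $L_a$ have bounded total variation. So each $k\in\cK_1^\ell$ is a $\mu$-integral of functions in $C$ times the closed absolutely convex hull of $\{\one_Jf:|J|\le a,\ f\in\cF\}$. Minkowski's inequality and \eqref{reg} give $w(\cK_1^\ell)\le C\lambda\ell^\beta$.

A row of an element of $\cK_2^\ell$ is an integral of elements of $\cK_1^\ell$ against a measure of bounded total variation. A column has the form of an element of $\cK_1^\ell$, with a profile taken from $C\cF\mathcal V$. This class also satisfies \eqref{reg}, by Lemma \ref{lem:gauss}(iii). The bounds for rows and columns follow.

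For the last assertion, apply \eqref{atoms} to both semigroups. It suffices to prove, for fixed $a,a'\le\ell$, that $w_q^{(2)}\le C_q\lambda^2(aa')^\beta$ for the class of kernels
\[
f(r)k_J(r,r')g(r'),\qquad k_J(r,r')=\one_J(r)\one_{\{\varsigma<r-r'\le\varsigma+a'\}},\qquad|J|\le a,\quad f,g\in\cF.
\]
We may restrict $f$ to $J$, and $g$ to an interval of length at most $a+a'$. The rows of $k_J$ are indicators of intervals of length at most $a'$. Its columns are indicators of intervals of length at most $a\wedge a'$. The martingale $\int_0^t(W'_{(r-\varsigma)^+}-W'_{(r-\varsigma-a')^+})\,dW_r$ has increments of $L^q$ norm at most $C_q(a'|J|)^{1/2}$ over $J$. Kolmogorov's criterion therefore gives $w_q^{(2)}(\{k_J\})\le C_qa^\beta(a')^{1/2}$. By Proposition \ref{prop:mult}, the quantity in question is at most
\[
C_q\big[\lambda a^\beta\cdot\lambda(a')^\beta+\lambda(a+a')^\beta(a\wedge a')^\beta+a^\beta(a')^{1/2}\big]\le C_q\lambda^2(aa')^\beta.\qedhere
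\]
\end{proof}

We now put the control back. For a step $I=[s,t]$, let $A_1^u(I)$ be the supremum of $|D_\xi^lY(t',x)[\zeta_1,\dots,\zeta_l]|$ over $0\le l\le3$, $\xi\in\cO$, $\|\zeta_i\|\le1$, $t'\in I$ and $x\in D$. The derivatives are taken under the integral sign. Define $A_2^u(I)$ in the same way from $Z$, with $0\le l\le2$. For $s\le t$ in $\DD$, put
\[
\omega^u(s,t)=t-s+\sup\sum_I\big(A_1^u(I)^{5/2}+A_2^u(I)^{5/4}\big),
\]
where the supremum runs over finite families of nonoverlapping steps in $[s,t]$. Then $\omega^u(s,r)+\omega^u(r,t)\le\omega^u(s,t)$. The variable $\omega^u(s,t)$ does not depend on $c$, and depends on $u$ only through its restriction to $[s,t]$.

\begin{prop}\label{prop:var}
Let $K$ be a GB set of controls, and put $M(\ell)=\sup_{u\in K}\sup_{t-s\le\ell}\omega^u(s,t)$. Then
\begin{equation}\label{var}
\|M(\ell)^{2/5}\|_{L^q(\Omega)}\le C_q\big(w_\ell(K)+\ell^{2/5}\big),\qquad0<\ell\le T.
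\end{equation}
For each $(u,c)$ and each step, $F_{s,t}$ and $G_{s,t}$ have versions on $\cO$ with
\begin{equation}\label{FG}
\|F_{s,t}\|_{C^{2,1}(\cO)}\le C\omega^u(s,t)^{2/5},\qquad\|G_{s,t}\|_{C^{1,1}(\cO)}\le C\omega^u(s,t)^{4/5}.
\end{equation}
Almost surely, whenever $r\in\DD\cap[s,t]$ and both $\xi$ and $\xi'=\cT_{r-s}\xi$ lie in $\cO$,
\begin{equation}\label{chen}
\begin{split}
F_{s,t}(\xi)&=\cT_{t-r}F_{s,r}(\xi)+F_{r,t}(\xi'),\\
G_{s,t}(\xi)&=\cT_{t-r}G_{s,r}(\xi)+G_{r,t}(\xi')+DF_{r,t}(\xi')F_{s,r}(\xi).
\end{split}
\end{equation}
\end{prop}

\begin{proof}
{\bf Step 1: Reduction to scalar integrals.} Use \eqref{fourier}, Lemma \ref{lem:prof} and the stochastic Fubini theorem. Each entry of a quantity in $A_1^u(I)$ is a sum over $j$, with weights $\gamma_j$, of a bounded number of terms
\begin{equation}\label{t1}
\int e_j(u(r))\,k(r)\,dB^i_r,\qquad k\in\cK_1([s,t']).
\end{equation}
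Each entry of a quantity in $A_2^u(I)$ is a sum over $j,j'$, with weights $\gamma_j\gamma_{j'}$, of a bounded number of terms
\begin{equation}\label{t2}
\iint e_j(u(r))\,k(r,r')\,e_{j'}(u(r'))\,dB^{i'}_{r'}\,dB^i_r,\qquad k\in\cK_2([s,t']).
\end{equation}
These are taken at $(\varsigma,y)=(0,0)$, or integrated against the finite measure $Q(\varsigma,y)\,d\varsigma\,dy$. The kernels do not depend on $u$. By Minkowski's inequality we may fix $j,j',i,i',\varsigma,y$.

{\bf Step 2: Proof of \eqref{var}.} Summing Lemma \ref{lem:ker} over the lengths $h,h/2,h/4,\dots$ shows that
\[
N_1=\sup_{|I|\le h}\sup_{k\in\cK_1(I)}|I|^{-2/5}\Big|\int k\,dW\Big|,\qquad
N_2=\sup_{|I|\le h}\sup_{k\in\cK_2(I)}|I|^{-4/5}\Big|\iint k\,dW'\,dW\Big|
\]
have $L^q$ norms at most $C_q$. Consider sums $k=\sum_I\alpha_Ik_I$ over nonoverlapping intervals of length at most $h$, all contained in one interval $J$ with $|J|\le\ell$. Let $\mathcal S_1$ be the class of such sums with $k_I\in\cK_1(I)$ and $\sum|\alpha_I|^{5/3}\le1$. Let $\mathcal S_2$ be the class with $k_I\in\cK_2(I)$ and $\sum|\alpha_I|^5\le1$. By the duality of $\ell^p$ spaces, we have to estimate the supremum of \eqref{t1} over $u\in K$ and $k\in\mathcal S_1$, and that of \eqref{t2} over $u\in K$ and $k\in\mathcal S_2$.

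The supports of the $k_I$ are disjoint, so both classes are bounded by $C$. For the same reason, a row or column of an element of $\mathcal S_2$ is a row or column of a single $\alpha_Ik_I$. These have width at most $C\ell^{2/5}$. H\"older's inequality and the bounds for $N_1,N_2$ give
\[
w(\mathcal S_1)\le C\ell^{2/5},\qquad w_q^{(2)}(\mathcal S_2)\le C_q\ell^{4/5}.
\]
The factors $e_j(u)$ and $e_{j'}(u)$ may be restricted to $J$. By Lemma \ref{lem:gauss}(iv) they then have width at most $C\vartheta$, where $\vartheta=w_\ell(K)+\ell^{2/5}$. Lemma \ref{lem:gauss}(iii) bounds the first supremum by $C_q\vartheta$ in $L^q$. It also bounds by $C\vartheta$ the width of the rows multiplied by $\one_Je_{j'}(u)$. Proposition \ref{prop:mult} then bounds the second supremum by $C_q\vartheta^2$. This proves \eqref{var}.

{\bf Step 3: The versions.} Taking $K=\{u\}$ shows that $\omega^u$ is a.s.\ finite. For fixed $(t',x)$, the variables $Y(t',x)$ and $Z(t',x)$ are smooth functions of $\xi$ with values in $L^2(\Omega)$. By Taylor's formula, their increments and Taylor remainders on the convex set $\cO$, and those of their derivatives, are averages of higher derivatives. Up to the orders in \eqref{FG}, these are a.s.\ bounded in terms of $A_1^u(I)$ and $A_2^u(I)$. The bounds hold simultaneously for $\xi,\zeta_i,t',x$ in countable dense sets. Since $\|[Y]_t\|\le C\sup_{t',x}|Y(t',x)|$, and likewise for $Z$, extension by continuity gives versions satisfying \eqref{FG}. The drift $V$ contributes at most $C(t-s)$.

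For an $\mathscr F_s$-measurable argument, these versions and their derivatives agree with the corresponding It\^{o} integrals. This follows by approximating the argument with countably valued ones. For fixed $\xi$, splitting the integrals at $r$ now gives \eqref{chen} a.s. By continuity it holds for all $\xi$ at once.
\end{proof}

For a partition $\pi=\{t_0<\dots<t_N\}\subset\DD$, let $\Phi^\pi_{t_i,t_j}=\Phi_{t_{j-1},t_j}\circ\dots\circ\Phi_{t_i,t_{i+1}}$. We write $\xi_t=\xi_t^{u,c}=[X^{u,c}]_t$ for the state of the It\^{o} solution.

\begin{prop}\label{prop:davie}
There are constants $\eps_0,L>0$ with the following property. Fix $(u,c)$. Almost surely, for every step $[s,t]$ with $\omega:=\omega^u(s,t)\le\eps_0$:
\begin{enumerate}[(i)]
\item for every partition $\pi\subset\DD$ of $[s,t]$, the map $\Phi^\pi_{s,t}$ is defined and $3$-Lipschitz on $\{\|\xi\|_h\le2\Lambda\}$, maps this set into $\{\|\xi\|_h\le3\Lambda\}$, and satisfies $\|\Phi^\pi_{s,t}(\xi)-\Phi_{s,t}(\xi)\|\le L\omega^{6/5}$ there;
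\item if $\|\xi_s\|_h\le2\Lambda$, then
\begin{equation}\label{onestep}
\|\xi_t-\Phi_{s,t}(\xi_s)\|\le L\omega^{6/5}\le1,\qquad\|\xi_t-\cT_{t-s}\xi_s\|\le C\omega^{2/5}\le1.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $\xi'=\cT_{r-s}\xi$ and $\xi''=\Phi_{s,r}(\xi)$. By \eqref{chen},
\[
\Phi_{r,t}(\xi'')-\Phi_{s,t}(\xi)=\big[F_{r,t}(\xi'')-F_{r,t}(\xi')-DF_{r,t}(\xi')F_{s,r}(\xi)\big]+\big[G_{r,t}(\xi'')-G_{r,t}(\xi')\big].
\]
If $\omega\le1$ and $\xi,\xi',\xi''\in\cO$, then \eqref{FG} bounds this defect by $C\omega^{6/5}$.

Consider the tangent maps $\widehat\Phi(\xi,\zeta)=(\Phi(\xi),D\Phi(\xi)\zeta)$ on $\widehat\cO=\cO\times\{\|\zeta\|<4\}$, with the maximum norm on $E\times E$. Differentiating \eqref{chen} shows that the tangent maps of $F$ and $G$ satisfy the same identities. By \eqref{FG} they are bounded in $C^{1,1}$ and $C^{0,1}$ by $C\omega^{2/5}$ and $C\omega^{4/5}$. Hence, for some constant $C_1$, the defect of $\widehat\Phi$ is at most $C_1\omega^{6/5}$, and $\widehat\Phi-\widehat\cT$ has supremum norm and Lipschitz constant at most $C_1\omega^{2/5}$. Choose $L$, and then $\eps_0\le1$, such that
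\[
2.2\cdot2^{-6/5}L+2C_1\le L,\qquad C_1\eps_0^{2/5}+L\eps_0^{6/5}\le0.1.
\]
The first choice is possible because $2.2<2^{6/5}$. By the second, $\widehat\Phi$ is $1.2$-Lipschitz.

Let $y_0=(\xi,\zeta)$ with $\|\xi\|_h\le2\Lambda$ and $\|\zeta\|\le1$. Put
\[
y_{i+1}=\widehat\Phi_{t_i,t_{i+1}}(y_i),\qquad R_{ij}=\|y_j-\widehat\Phi_{t_i,t_j}(y_i)\|,\qquad\omega_{ij}=\omega^u(t_i,t_j).
\]
We prove $R_{ij}\le L\omega_{ij}^{6/5}$ by induction on $j$ and, for fixed $j$, by downward induction on $i$. For $l<j$, the bound on $R_{0l}$ places $y_l$ within distance $1$ of $\widehat\cT_{t_l-s}y_0$. The first component of $y_l$ thus has $\|\cdot\|_h\le2.2\Lambda+4\le3\Lambda$, and the second has norm at most $2.1$. So every point within distance $1$ of $\widehat\cT_ry_l$, $r\le h$, lies in $\widehat\cO$. This covers all the points used below.

We have $R_{ij}=0$ if $j-i\le1$. Otherwise let $l$ be the largest index in $[i,j)$ with $\omega_{il}\le\omega_{ij}/2$. Superadditivity gives $\omega_{l+1,j}\le\omega_{ij}/2$. Inserting the points $t_l$ and $t_{l+1}$, we obtain
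\[
R_{ij}\le1.2R_{il}+R_{lj}+C_1\omega_{ij}^{6/5}\le1.2R_{il}+R_{l+1,j}+2C_1\omega_{ij}^{6/5}\le L\omega_{ij}^{6/5}.
\]
This closes the induction. The bound on $R_{0N}$ gives all the claims in (i); its second component shows that $\|D\Phi^\pi_{s,t}\|\le3$.

(ii) Start from $\xi_s$. On each interval of $\pi$, define $X^\pi$ as the free trajectory of its current state plus the It\^{o} integrals $Y+Z+V$ built from that state. Under the hypotheses of (ii), $[X^\pi]_t=\Phi^\pi_{s,t}(\xi_s)$ a.s. The coefficients are bounded, so $Y,Z,V$ have $L^2(\Omega\times D)$ norms at most $C|\pi|^{1/2}$. Thus $X^\pi$ solves the mild form of \eqref{SPDE} up to errors of this size in the integrands. Gronwall's lemma gives $\sup_r\E\|X^\pi(r)-X^{u,c}(r)\|_{L^2(D)}^2\le C|\pi|$. Along a suitable sequence of partitions, $[X^\pi]_t\to\xi_t$ a.s.\ in $L^2\times L^2$. The norm of $E$ is lower semicontinuous for this convergence, so (i) implies \eqref{onestep}.
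\end{proof}

\section{Pathwise solvability}
We can now answer Problem \ref{problem}.

\subsection{A sufficient condition}
\begin{thm}\label{thm:suff}
Suppose that Assumption \ref{ass} holds, and let $K$ be a set of controls.
\begin{enumerate}[(i)]
\item If $K$ is a GB set, then for every $q<\infty$,
\[
\E\sup_{(u,c)\in K\times\cC}\ \sup_{0\le t\le T}\|X^{u,c}(t)\|_\infty^q<\infty.
\]
The bound depends on $K$ only through $w(K)$.
\item If $K$ is a compact GC set, then \eqref{SPDE} has a pathwise solution on $K$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof has four steps.

{\bf Step 1: The solution stays in $\cO$.} Let $K$ be a GB set and let $h$ be as in Section 3. With a constant $C_0\ge4$ to be fixed below, put
\[
\Omega_h=\big\{C_0\big(1+\|\eta\|+M(T)+\log(1/h)\big)\le\Lambda\big\}.
\]
Fix $(u,c)\in K\times\cC$. We claim that, a.s.\ on $\Omega_h$, $\|\xi_t\|_h\le\Lambda$ for all $t\le T$.

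By \eqref{var} for the single control $u$, we have $\omega^u(s,t)\to0$ a.s., uniformly as $t-s\to0$. So there are partitions $\{\tau_i\}\subset\DD$ of $[0,T]$ that contain all multiples of $h$ and satisfy $\omega^u(\tau_{i-1},\tau_i)\le\eps_0$. Take one with the fewest points. If $\tau_i$ is not a multiple of $h$, then $\omega^u(\tau_{i-1},\tau_{i+1})>\eps_0$. By superadditivity, the number of such points is at most $N_*=2M(T)/\eps_0$.

The claim holds at $t=0$. Suppose that it holds on $[0,\tau_{l-1}]$. Write $X=X^{u,c}$. By \eqref{onestep} and the continuity of the paths,
\[
\|X(r)-P_{r-\tau_{i-1}}X(\tau_{i-1})\|_\infty\le1\qquad(\tau_{i-1}\le r\le\tau_i,\ i\le l).
\]
Fix $t\le\tau_l$. Let $\widetilde X$ equal $X$ up to time $t$ and follow the free trajectory afterwards. Then, for $t'\ge0$,
\begin{equation}\label{repr}
\widetilde X(t')=P_{t'}\eta^0+\sum_{0<\tau_i\le t'\wedge t}P_{t'-\tau_i}\phi_i+\phi(t'),\qquad\|\phi_i\|_\infty\le1,\quad\|\phi(t')\|_\infty\le1.
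\end{equation}
In particular,
\begin{equation}\label{supb}
\|\widetilde X(t')\|_\infty\le\|\eta\|+t'/h+N_*+1.
\end{equation}
For $0\le t'\le t$ and $0\le r\le h$, formulas \eqref{repr} and \eqref{heat} give
\[
\|\widetilde X(t'+r)-\widetilde X(t')\|_\infty\le2\|\eta\|+2+C\sum_i\min\Big(1,\frac h{|t'-\tau_i|}\Big)\le C\big(1+\|\eta\|+N_*+\log(1/h)\big).
\]
On $t'\in[-\delta,0]$, the $L^2$ norm of the same difference is at most $C(1+\|\eta\|+N_*)$, by \eqref{supb} on $[0,h]$. Since $\cT_r\xi_t=[\widetilde X]_{t+r}$, these estimates control $\|\cT_r\xi_t-\xi_t\|$. The term $h\|\xi_t\|$ is controlled by \eqref{supb}. Altogether,
\[
\|\xi_t\|_h\le C_0\big(1+\|\eta\|+M(T)+\log(1/h)\big)
\]
with a constant $C_0$ that depends only on the data. On $\Omega_h$ the right side is at most $\Lambda$, and the claim follows by induction.

{\bf Step 2: Moments.} On $\Omega_h$, \eqref{supb} gives $\sup_t\|X^{u,c}(t)\|_\infty\le C/h$ a.s., for every $(u,c)$. By \eqref{var}, all moments of $M(T)$ are bounded in terms of $w(K)$, uniformly in $h$. Since $\Lambda=h^{-1/100}$, Markov's inequality shows that $\mathbb P(\Omega_h^c)=O(h^q)$ for every $q$. Letting $h$ run through the values $T2^{-N}$ proves (i).

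{\bf Step 3: Continuity of the local expansion.} Now let $K$ be a compact GC set. Restrict $(u,c)$ to a countable dense subset $\Theta$ of $K\times\cC$, and fix $h$. By \eqref{wa} and \eqref{var}, $M(\ell)\to0$ a.s.\ as $\ell\to0$. Fix a step $[s,t]$ and a state $\xi$ with $\|\xi\|_h\le3\Lambda$.

First fix $(t',x)$ as well. Then $V(t',x)$ is continuous on $K\times\cC$. We show that $Y(t',x)$ and $Z(t',x)$ are a.s.\ uniformly continuous on $\Theta$. By dominated convergence, it suffices to show that the expected modulus of continuity of a single term \eqref{t1} or \eqref{t2} tends to zero. The kernel $k$ is now fixed. Put $f_u=e_j(u)$ and $g_u=e_{j'}(u)$, and let $\varpi$ be the modulus in Lemma \ref{lem:GC}(b) for the pair $(f_u,g_u)$. For \eqref{t1}, Lemma \ref{lem:gauss}(ii) gives the bound $C\varpi(\rho)$.

For \eqref{t2}, let $u\mapsto u^*$ be a nearest point map onto a $\rho'$-net of $K$ with $N$ points. For $\|u-u'\|_2\le\rho$, write
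\begin{align*}
f_ukg_u-f_{u'}kg_{u'}={}&(f_u-f_{u'})k\,g_{u^*}+(f_u-f_{u'})k\,(g_u-g_{u^*})\\
&+f_{u'^*}\,k\,(g_u-g_{u'})+(f_{u'}-f_{u'^*})k\,(g_u-g_{u'}).
\end{align*}
The rows and columns of $k$ have finite width by Lemma \ref{lem:ker}. Apply the special cases of Proposition \ref{prop:mult}, treating each net point separately in the first and third terms. This gives the bound $C(N\varpi(\rho)+\varpi(\rho'))$, where $C$ may depend on $w(K)$. Let $\rho\to0$ and then $\rho'\to0$.

Next we pass to the supremum norm. Put $H=Y+Z+V$. By \eqref{FG} and \eqref{chen}, for $r\in\DD$ with $s\le r\le t'\le t$,
\[
\|H(t')-P_{t'-r}H(r)\|_\infty\le C\,M(t'-r)^{2/5}\big(1+M(T)^{2/5}\big).
\]
Given a small $\ell\in\DD$, take $r\in s+\ell\mathbb N$ with $\ell\le t'-r\le2\ell$, or $r=s$ if $t'-s<\ell$. The $H(r)$ are uniformly bounded, $H(s)=0$, and $P_\ell$ is compact. So the family $\{H:(u,c)\in\Theta\}$ is a.s.\ totally bounded in $C([s,t]\times\overline D)$. For such a family, uniform continuity in $(u,c)$ at a dense set of points $(t',x)$ implies uniform continuity in the supremum norm.

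Hence $(u,c)\mapsto\Phi_{s,t}(\xi)$ is a.s.\ uniformly continuous on $\Theta$, simultaneously for all steps and for a countable dense set of $\xi$. By \eqref{FG}, $\Phi_{s,t}$ is Lipschitz in $\xi$, uniformly on $\Theta$. It therefore extends to a continuous map on $K\times\cC\times\{\|\xi\|_h\le3\Lambda\}$.

{\bf Step 4: Continuity of the solution.} We work on $\Omega_h$. Choose $\ell_0=T2^{-N}\le h$ with $M(\ell_0)\le\eps_0$. Let $s<t$ be in $\DD$ with $t-s\le\ell_0$, and let $\pi\subset\DD$ be a partition of $[s,t]$. Then
\[
\xi_t-\Phi^\pi_{s,t}(\xi_s)=\sum_i\Big[\Phi^\pi_{t_{i+1},t}(\xi_{t_{i+1}})-\Phi^\pi_{t_{i+1},t}\big(\Phi_{t_i,t_{i+1}}(\xi_{t_i})\big)\Big].
\]
By Step 1 and \eqref{onestep}, both arguments in each bracket have $\|\cdot\|_h\le2\Lambda$. Proposition \ref{prop:davie} gives
\[
\sup_\Theta\|\xi_t-\Phi^\pi_{s,t}(\xi_s)\|\le3L\eps_0\,M(|\pi|)^{1/5},
\]
which tends to zero with $|\pi|$. Suppose that $(u,c)\mapsto\xi_s$ extends continuously from $\Theta$ to $K\times\cC$. Then so does $\Phi^\pi_{s,t}(\xi_s)$, by Step 3, and so does the uniform limit $\xi_t$. Starting from $s=0$, we obtain this property for every $t\in\DD$.

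Let $\ell=T2^{-N'}\le\ell_0$, and let $r$ be the last multiple of $\ell$ before $t$. By \eqref{onestep}, $\|X(t)-P_{t-r}X(r)\|_\infty\le CM(\ell)^{2/5}$ for all $t\le T$, uniformly on $\Theta$. Hence $(u,c)\mapsto X^{u,c}$ is uniformly continuous from $\Theta$ to $C([0,T];C_0)$. This holds a.s.\ on $\bigcup_h\Omega_h$, which has probability one by Step 2. Let $\mathcal X$ be the continuous extension to $K\times\cC$. By \eqref{stab}, it is a pathwise solution.
\end{proof}

\begin{remark}
The GB condition in (i) cannot be weakened. Take $n=n_0$, $m=1$, $b=0$ and $\sigma(x,z,v)=v$ for $v\in\cU$, and fix $c$. Testing \eqref{SPDE} against a nonnegative Dirichlet eigenfunction expresses $\int_0^Tu\,dB$ as a continuous affine functional of $X^{u,c}$. So if the supremum in (i) is a.s.\ finite, then $K$ is a GB set.
\end{remark}

\subsection{A necessary condition}
For continuity, the converse holds for each individual equation in which the control really acts on the noise.

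\begin{assumption}\label{ass:nd}
There are $x_0\in D$ and $\kappa_0>0$ such that
\[
|\sigma(x_0,z,v)-\sigma(x_0,z,v')|\ge\kappa_0|v-v'|\qquad\text{for all }z\in\R^{2n}\text{ and }v,v'\in\cU.
\]
\end{assumption}

\begin{thm}\label{thm:nec}
Suppose that Assumptions \ref{ass} and \ref{ass:nd} hold, and let $K$ be a compact set of controls. Then the following are equivalent.
\begin{enumerate}[(i)]
\item $K$ is a GC set.
\item Equation \eqref{SPDE} has a pathwise solution on $K$.
\item For some $c\in\cC$, the field $u\mapsto X^{u,c}$ has a version that is continuous from $K$ to $C([0,T];C_0)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:suff}, it remains to show that (iii) implies (i). Assume (iii), omit $c$ from the notation, and suppose that $K$ is not a GC set. We will find a step of length $h$ on which the Gaussian term oscillates by an amount of order $h$, while all other terms oscillate by $O(h^{6/5})$. Constants below are independent of $h$ and $\rho$.

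{\bf Step 1: Choice of the controls.} By Lemma \ref{lem:GC}(c), there are $u_0\in K$ and $\eps\in(0,1)$ such that
\[
w(\mathcal D_\rho)\ge2\eps T\quad\text{for all }\rho>0,\qquad\mathcal D_\rho=\{u-u_0:u\in K,\ \|u-u_0\|_2\le\rho\}.
\]
Choose a compact set $E_0\subset E$ that contains the whole path of $\xi^{u_0}$ with probability at least $0.9$. Let $h$ be so small that $\|\xi\|_h\le\Lambda$ on $E_0$.

The width of $\mathcal D_\rho$ is at most the sum of the widths of its restrictions to the $T/h$ intervals of the grid of mesh $h$. Each of these is monotone in $\rho$. Hence one grid interval $I=[s,t]$ satisfies $w(\one_I\mathcal D_\rho)\ge2\eps h$ for all $\rho$. Adding one element to a subset of $\one_I\mathcal D_\rho$ increases its width by at most $n_0\rho$. So for all small $\rho$ there is a finite set $K_\rho\subset K$, containing $u_0$ and within distance $\rho$ of it, such that
\begin{equation}\label{tuned}
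\eps h\le w\big(\one_I(K_\rho-u_0)\big)\le2\eps h.
\end{equation}
On the event $\Omega_0=\{\xi_s^{u_0}\in E_0\}$, define
\[
\mathcal R=\max_{u\in K_\rho}\big\|\Phi^u_{s,t}(\xi_s^{u_0})-\Phi^{u_0}_{s,t}(\xi_s^{u_0})\big\|.
\]

{\bf Step 2: An upper bound.} Consider the controls that equal some $u\in K_\rho$ on $I$ and equal $u_0$ elsewhere. By \eqref{tuned} and Lemma \ref{lem:gauss}, this class has $w_h\le Ch^\beta$. Applying \eqref{var} to it, we find that $\max_{u\in K_\rho}\omega^u(s,t)\le Ch$ with probability at least $0.9$. We take $h$ so small that $Ch\le\eps_0$. By (iii), if $\rho$ is small enough, depending on $h$, then with probability at least $0.9$
\[
\max_{u\in K_\rho}\big(\|\xi_s^u-\xi_s^{u_0}\|+\|\xi_t^u-\xi_t^{u_0}\|\big)\le h^2.
\]
On these two events and $\Omega_0$, we apply \eqref{onestep} to each $u\in K_\rho$, together with the Lipschitz bound for $\Phi^u_{s,t}$. We obtain
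\begin{equation}\label{upper}
\mathbb P\big(\Omega_0\cap\{\mathcal R\le Ch^{6/5}\}\big)\ge0.7.
\end{equation}

{\bf Step 3: A lower bound.} Condition on $\mathscr F_s$, so that $\xi=\xi_s^{u_0}\in E_0$ is fixed. We bound $\mathcal R$ from below by evaluating $Y+Z+V$ at $(t,x_0)$.

The drift satisfies $|V^u(t,x_0)-V^{u_0}(t,x_0)|\le C\rho$. For $Z$, write $e_j(u)=e_j(u_0)+d_j^u$ on $I$, with $d_j^u=0$ outside $I$. By \eqref{tuned} and Lemma \ref{lem:gauss}(ii), $w(\{d_j^u:u\in K_\rho\})\le Ch$. In each term \eqref{t2}, the difference between $u$ and $u_0$ has the kernel
\[
d_j^u\,k\,e_{j'}(u_0)+e_j(u_0)\,k\,d_{j'}^u+d_j^u\,k\,d_{j'}^u.
\]
Here $k$ is fixed, and its rows and columns have width at most $Ch^{2/5}$. The special cases of Proposition \ref{prop:mult} bound the three contributions by $Ch\cdot h^{2/5}$, $Ch\cdot h^{2/5}$ and $Ch(h+h^{2/5})$. Consequently,
\begin{equation}\label{Zsmall}
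\E\max_{u\in K_\rho}|Z^u(t,x_0)-Z^{u_0}(t,x_0)|\le Ch^{7/5}.
\end{equation}

Finally, $Y^u(t,x_0)=\int_Ik^u\,dB$, where $k^u(r)=[P_{t-r}\sigma(\cdot,z(r,\cdot),u(r))](x_0)$. The function $\sigma(\cdot,\cdot,v)-\sigma(\cdot,\cdot,v')$ has supremum norm and Lipschitz constant at most $C|v-v'|$. The functions $O\cT_r\xi$, with $r\le T$ and $\xi\in E_0$, are equicontinuous on $\overline D$. The kernel of $P_\tau$ at $x_0$ converges weakly to the unit mass at $x_0$ as $\tau\to0$. So for small $h$, uniformly in $\xi\in E_0$, Assumption \ref{ass:nd} gives
\[
\tfrac12\kappa_0|u(r)-u'(r)|\le|k^u(r)-k^{u'}(r)|\le C|u(r)-u'(r)|,\qquad r\in I.
\]
By Lemma \ref{lem:gauss}(ii) and \eqref{tuned}, the family $\{\one_I(k^u-k^{u_0}):u\in K_\rho\}$ has width at least $\eps h/C$. Conditioning on one coordinate of $B$ at a time, we deduce that
\[
\E\max_{u\in K_\rho}|Y^u(t,x_0)-Y^{u_0}(t,x_0)|\ge\kappa_1h
\]
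with a constant $\kappa_1>0$. This Gaussian maximum has standard deviation at most $C\rho$. For $\rho$ small enough, Chebyshev's inequality, the drift bound and \eqref{Zsmall} show that $\mathcal R\ge\frac12\kappa_1h-Ch^{7/5}$ with conditional probability at least $0.8$. Thus
\begin{equation}\label{lower}
\mathbb P\big(\Omega_0\cap\{\mathcal R\ge\tfrac12\kappa_1h-Ch^{7/5}\}\big)\ge0.72.
\end{equation}
The events in \eqref{upper} and \eqref{lower} must intersect. Hence $\kappa_1h\le Ch^{6/5}$ for all small $h$, which is a contradiction.
\end{proof}

\section{Applications}
A pathwise solution assigns a state to every random control with values in $K\times\cC$, whatever information the controller uses. We first check that nothing changes for adapted controls.

\begin{prop}\label{prop:subst}
Let $K$ be a compact GC set of controls, with pathwise solution $\mathcal X$. Suppose that $B$ is a Brownian motion in some filtration, and that $(u,c)$ is progressively measurable in that filtration, with paths in $K\times\cC$. Then $\mathcal X(u,c)$ is the It\^{o} solution of \eqref{SPDE}.
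\end{prop}

\begin{proof}
On each interval of a uniform grid, replace a control by its mean over the preceding interval. On the first interval use a fixed point of $\cU$. The linear part of this operation is a contraction of $L^2$, and it tends strongly to the identity as the mesh tends to zero. By a finite net, Lemma \ref{lem:GC}(b) and Lemma \ref{lem:gauss}(ii), the class of errors on $K$ has width tending to zero. Now round the finitely many values to a fine finite subset of $\cU$. We obtain maps $p_N$ on $K$ with finite range such that
\[
w(\{v-p_Nv:v\in K\})\le2^{-N},
\]
and such that the value of $p_Nv$ on a grid interval depends only on $v$ before that interval. The set $K'=K\cup\bigcup_Np_NK$ is compact and satisfies Lemma \ref{lem:GC}(d). Indeed, enlarge each $K_i$ to $K_i\cup\bigcup_{N>N_0}p_NK_i$, and cover the finitely many remaining points by singletons. So $\mathcal X$ extends to a pathwise solution on $K'$.

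Approximate $c$ by finitely valued $c_N$ in the same way, averaging also over small cells of $D$. The adapted step control $(p_Nu,c_N)$ has finitely many possible paths. By uniqueness, its It\^{o} solution agrees with the solution for any one of these paths until the stopping time at which the two controls separate. Hence its It\^{o} solution is $\mathcal X(p_Nu,c_N)$. Let $N\to\infty$, and use \eqref{stab} and the continuity of $\mathcal X$.
\end{proof}

Now let $K$ be a nonempty compact GC set, and consider the harvesting reward
\[
\Gamma(B,u,c)=\int_0^T\!\!\int_D\big[\mathsf f(t,x,X,\overline X,u)+\mathsf h(c)\big]\,dx\,dt+\int_D\mathsf g(x,X(T,x))\,dx,\qquad X=\mathcal X(u,c).
\]
We assume that $\mathsf f$ and $\mathsf g$ are continuous, with polynomial growth in the state variables uniformly in the others, and that $\mathsf h$ is continuous and concave on $\cU'$. Let $\mathbb W$ be the Wiener space. On $\mathbb W\times K\times\cC$, let $\mathscr H_t$ be generated by the restrictions of $B$, $u$ and $c$ to $[0,t]$. A \emph{weak control} is a probability $\mathbb Q$ on this space under which $B$ is an $(\mathscr H_t)$-Brownian motion. By Proposition \ref{prop:subst}, $\E_{\mathbb Q}\Gamma$ is its usual performance functional. Let $\mathcal M$ be the linear span of the martingale increments $H\cdot(B_t-B_s)$, where $s<t$ and $H$ is bounded, continuous and $\mathscr H_s$-measurable.

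\begin{thm}\label{thm:dual}
Under Assumption \ref{ass} and the conditions just stated, the pathwise problem $\max_{K\times\cC}\Gamma$ a.s.\ has a solution, and its value has moments of all orders. Moreover, an optimal weak control exists, and
\[
\max_{\mathbb Q\text{ weak control}}\E_{\mathbb Q}\Gamma=\inf_{\mathsf M\in\mathcal M}\E\Big[\max_{(u,c)\in K\times\cC}\big(\Gamma-\mathsf M\big)(B,u,c)\Big].
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:suff}, $\Gamma-\mathsf M$ is the sum of an element of $L^q(\mathbb W;C(K\times\cC))$, for every $q$, and of the bounded upper semicontinuous function $c\mapsto\iint\mathsf h(c)$. This proves the first assertion.

The rest is the minimax argument of causal transport \cite{ABZ}. Let $\Pi$ be the set of all probabilities on $\mathbb W\times K\times\cC$ whose first marginal is the Wiener measure. It is convex and weakly compact. Bounded continuous functions are dense in $L^1(\mathbb W;C(K\times\cC))$, so $\mathbb Q\mapsto\E_{\mathbb Q}(\Gamma-\mathsf M)$ is upper semicontinuous on $\Pi$. This expression is affine in $\mathbb Q$ and in $\mathsf M$. The minimax theorem \cite{Sion} gives
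\[
\max_{\mathbb Q\in\Pi}\inf_{\mathsf M\in\mathcal M}\E_{\mathbb Q}(\Gamma-\mathsf M)=\inf_{\mathsf M\in\mathcal M}\max_{\mathbb Q\in\Pi}\E_{\mathbb Q}(\Gamma-\mathsf M).
\]
By measurable selection, the inner maximum on the right is the expected pathwise maximum. The inner infimum on the left is $-\infty$ unless $B$ is an $(\mathscr H_t)$-martingale under $\mathbb Q$, in which case it equals $\E_{\mathbb Q}\Gamma$. By L\'evy's characterization, these $\mathbb Q$ are exactly the weak controls.
\end{proof}

We end with the averaged controls that motivated the question.

\begin{example}\label{ex:ma}
Let $T>\delta$ and $\varrho\in L^1(0,\delta)$, extended by zero. Suppose that an effort $a(t)$ acts on the noise through its moving average, so that $\cU=[-\|\varrho\|_1,\|\varrho\|_1]$ and
\[
K_\varrho=\Big\{t\mapsto\int_0^\delta\varrho(\varsigma)a(t-\varsigma)\,d\varsigma:\ a\in L^\infty(\R),\ |a|\le1\Big\}.
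\]
This set is compact, and It\^{o}'s theory applies for every such $\varrho$. We claim that, under Assumption \ref{ass:nd}, \emph{equation \eqref{SPDE} has a pathwise solution on $K_\varrho$ if and only if $\varrho\in L^2$}.

If $\varrho\in L^2$, the stochastic Fubini theorem gives
\[
w(K_\varrho)=\sqrt{2/\pi}\int_\R\Big(\int_0^T\varrho(t-s)^2\,dt\Big)^{1/2}ds,
\]
and therefore
\[
(T-\delta)\|\varrho\|_2\le\sqrt{\pi/2}\,w(K_\varrho)\le(T+\delta)\|\varrho\|_2.
\]
Choose a smooth $\varrho'$, compactly supported in $(0,\delta)$, that is close to $\varrho$ in $L^2$. Then $K_{\varrho-\varrho'}$ has small width. The set $K_{\varrho'}$ is totally bounded in $C^1$, and the unit ball of $C^1$ has finite width. So Lemma \ref{lem:GC}(d) holds for $K_\varrho$. Conversely, let $K_\varrho$ be a GC set, and let $\varrho_i$ be mollifications of $\varrho$ by probability densities with shrinking supports. Then $K_{\varrho_i}\subset K_\varrho$. By the lower bound above, the $\varrho_i$ are bounded in $L^2$, so $\varrho\in L^2$. The claim now follows from Theorem \ref{thm:nec}. Thus, for these controls, square integrability of the kernel, as assumed in \cite{GHWZ}, is exactly the condition for pathwise solvability.

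Such classes need not satisfy any variation bound. Take $\varrho(\varsigma)=\sum_{i\ge1}i^{-1}\cos(2^{i+1}\pi\varsigma/\delta)$ on $(0,\delta)$. Then $\varrho\in L^2$, and $K_\varrho$ contains the functions $\frac\delta{2i}\cos(2^{i+1}\pi t/\delta)$. So $K_\varrho$ is a GC set that is unbounded in $p$-variation for every finite $p$.
\end{example}

\begin{remark}${}$
\begin{enumerate}[(i)]
\item For $d=0$, $b=0$ and $\sigma(x,z,v)=v$ on $\cU$, Theorem \ref{thm:nec} reduces to the definition of a GC set in \cite{Dud}. For $d=0$ and $Q=0$, Theorem \ref{thm:dual} is a formula of the type in \cite{DB,Rog,DFG}, with a controlled diffusion coefficient and the constraint $u\in K$.
\item By Lemmas \ref{lem:gauss}(ii) and \ref{lem:GC}(c), the GC property is preserved by Lipschitz maps for the $L^2$ metric. Hence, under Assumption \ref{ass:nd}, if \eqref{SPDE} has a pathwise solution on $K$, then it has one on every set of controls that is a Lipschitz image of $K$. For instance, one may apply a measure preserving rearrangement of time to all controls in $K$, although this can destroy their time regularity.
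\end{enumerate}
\end{remark}

\end{document}
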